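# Optimal Quantum Approximate $k$-Minimum Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the $k$ smallest of $n$ values is a basic step in quantum algorithms, and the values often come from an estimator that is $\varepsilon$-accurate only with probability $1-\delta$. Gao, Ji, and Wang (ESA 2025) found a strong approximate minimum index set with tolerance $7\varepsilon$ using $\widetilde O(\sqrt{nk})$ queries, and asked whether the logarithmic factors can be removed. We remove them for every $k$ and lower the tolerance to the optimal $2\varepsilon$. Such a result was known only for $k=1$ (Bae, 2026). More precisely, for $k\le n/2$, every $\delta<1/2$, and failure probability $2^{-n^{1/8}}\le\eta\le1/3$, the query complexity is
$$\Theta\left(\frac{\sqrt{n(k+\log(1/\eta))}}{1-2\delta}\right).$$
As applications, we obtain tight bounds for selecting the $k$ smallest expectation values and the $k$ lowest energies of a Hamiltonian with a known eigenbasis.

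## 1. Introduction

Dürr and Høyer [DH96] used Grover search to locate the smallest of $n$ values with $O(\sqrt n)$ queries. Dürr, Heiligman, Høyer, and Mhalla [DHHM06] extended this to the $k$ smallest values with $O(\sqrt{nk})$ queries and derived optimal graph algorithms from it. Both algorithms read the values exactly.

Values produced by phase or amplitude estimation cannot be read in this way. A query returns a superposition of estimates, most of them slightly inaccurate and some entirely wrong. Minimum finding with such inputs was studied in [vAGGdW20, CdW23]. Gao, Ji, and Wang [GJW25] formalized the input as an *approximate oracle* and handled general $k$. Their algorithms lose logarithmic factors in the query count, and their stronger output guarantee also loses precision. This leaves the following question.

> *Can approximate $k$-minimum finding be as cheap as the exact problem, while keeping all the precision that the oracle offers?*

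We show that it can, which settles the first open problem of [GJW25]. We also determine how the cost depends on the reliability of the oracle and on the required confidence.

### 1.1. Approximate Oracles and Earlier Bounds

An $(\varepsilon,\delta)$-approximate oracle for $v\in\mathbb R^n$ estimates each $v_i$ to within $\varepsilon$ with probability at least $1-\delta$. Two kinds of output were introduced in [GJW25]. In a *weak* approximate minimum index set, the sorted selected values match the $k$ smallest values up to a tolerance. In a *strong* set, no selected value exceeds an unselected value by more than the tolerance.

**Table 1.** Query bounds at constant confidence, with $\delta=1/3$ for approximate oracles.

| | Oracle | $k$ | Tolerance | Queries |
|---|---|---|---|---|
| [DHHM06] | exact | any | $0$ | $O(\sqrt{nk})$ |
| [vAGGdW20, CdW23] | approximate | $1$ | $2\varepsilon$ | $\widetilde O(\sqrt n)$ |
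| [GJW25] | approximate | any | weak $2\varepsilon$, strong $7\varepsilon$ | $\widetilde O(\sqrt{nk})$ |
| [Bae26] | approximate | $1$ | $2\varepsilon$ | $O(\sqrt n)$ |
| This paper | approximate | any | strong $2\varepsilon$ | $O(\sqrt{nk})$ |

The closest subsequent work is by Bae [Bae26]. For $k=1$ and $\delta=1/3$, it achieves failure probability $\eta$ with $O(\sqrt n\log(1/\eta)+\log^2(1/\eta))$ queries. It also treats general state preparations and space usage, which we do not. Substituting it into the $k$-step algorithm of [GJW25] still costs a factor $\log k$ and yields only a weak set.

Logarithmic overheads have also been removed for subroutines with a *unique* correct answer. This was done for search [HMdW03], for recovering marked items [BNRdW07], and for general composition through purifiers [BJY24]. Those results do not apply directly here, because an estimate can fall below a given threshold with any probability between $0$ and $1$.

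### 1.2. Main Results

**Theorem 1.1** (Optimal Approximate $k$-Minimum Finding, informal version of Theorems 7.1 and 7.2 and Proposition 4.4). *Let $V$ be an $(\varepsilon,\delta)$-approximate oracle for $v\in\mathbb R^n$ with $\delta<1/2$. Let $k\in[n]$ and $2^{-n^{1/8}}\le\eta\le1/3$.*

- ***Algorithm.*** *With probability at least $1-\eta$, one can find a strong $(k,2\varepsilon)$-approximate minimum index set, together with $\varepsilon$-accurate estimates of all its values, using*
$$O\left(\frac{\sqrt{n(k+\log(1/\eta))}}{1-2\delta}\right)\text{ queries to }V.$$
- ***Optimality.*** *For $k\le n/2$, this many queries are necessary even for a weak set. No number of queries guarantees a tolerance below $2\varepsilon$.*

In particular, $O(\sqrt{nk})$ queries suffice when $\delta$ and $\eta$ are constants. The algorithm does not need to know $\varepsilon$, and its cost does not depend on the number of possible estimates. We count queries only and do not optimize constants.

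### 1.3. Techniques

Let $X_i$ be the estimate obtained by measuring one query to index $i$. Every quantile of $X_i$ at a level in $(\delta,1-\delta]$ is within $\varepsilon$ of $v_i$. We therefore let approximation errors accumulate in the *quantile level*, where they cost no precision. Round $r$ of each procedure moves the level by $\Theta((1-2\delta)/r^2)$. These shifts are summable, and the resulting factor $r^2$ in the cost is absorbed because the rounds become geometrically cheaper. Median elimination [EMM06] budgets its error in the values in a similar way. Validating an estimate through its two tail probabilities appears in [Bae26].

The algorithm has three layers.

**Collecting.** Given coins of which at most $m$ have bias above $a$, we collect all those of bias at least $b$, with no promise on the biases in between. Each round halves the number of remaining coins while raising the threshold. A round uses the recursive search of [HMdW03], which also underlies [Bae26].

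**Estimating.** We estimate $m$ values at once, without the usual factor $\log m$, by repeatedly collecting the poor estimates and replacing them. This extends the guess-and-repair method of [BNRdW07] from bits to real numbers.

**Selecting.** As in sampling-based selection [FR75], we solve the problem on a random half of the indices. Only about $k$ further indices then beat the resulting threshold, and we collect and estimate them.

The square root on $\log(1/\eta)$ needs another idea. For exact inputs it comes from exact Grover search [BCWZ99, dGdW02], which requires a known success probability. In our setting that probability contains unknown factors caused by the noise. We show that these factors can be reproduced by cheap coins and then cancelled.

### 1.4. Applications

**Expectation Values.** The $k$ smallest of $n$ expectations $\operatorname{tr}(O_i\rho_i)$ can be selected to tolerance $\varepsilon$ with $O(\sqrt{nk}/\varepsilon)$ queries.

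**Energies.** Given a $\beta$-block-encoding of a Hamiltonian and its eigenbasis, the $k$ lowest energies can be selected with $O(\beta\sqrt{nk}/\varepsilon)$ queries.

Both bounds remove the logarithmic factors in [GJW25], and both are tight for $k\le n/2$.

## 2. Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. A query is one use of an oracle, its inverse, or a controlled version of either. All query bounds are worst-case bounds, valid even when the promise of a subroutine fails. Separate calls use fresh workspace and randomness.

### 2.2. Concepts in Quantum Computing

A *procedure* is a quantum algorithm with a bounded number of queries. By deferring measurements, we may treat it as a unitary and run it on a superposition of classical inputs. A *coin* is a procedure that accepts or rejects. Its *bias* is its acceptance probability, and a *toss* is one query to it. A *family of coins* is a single procedure that takes an index $i$ and accepts with probability $p_i$.

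**Theorem 2.1** (Amplitude Amplification [BHMT02]). *Suppose a procedure $\mathcal A$ outputs an index with probability $\sin^2\phi$, and outputs $\bot$ otherwise. For odd $K$, there is a procedure using $\mathcal A$ $K$ times that outputs an index with probability $\sin^2(K\phi)$, with the same conditional distribution. The Grover iterate of $\mathcal A$ uses $\mathcal A$ twice, and $\mathcal A|0\rangle$ is a combination of its eigenvectors with eigenvalues $e^{\pm2\mathrm i\phi}$.*

We call this *$K$-fold amplification*.

**Theorem 2.2** (Amplitude Estimation [BHMT02], with the median trick). *For $w,\rho\in(0,1)$, the bias of a coin can be estimated to within $w$, with failure probability at most $\rho$, using $O(\log(2/\rho)/w)$ tosses.*

For $a<b$, this gives a procedure $\mathsf{Test}(a,b,\rho)$ that uses $O(\log(2/\rho)/(b-a))$ tosses. It accepts with probability at most $\rho$ if the bias is at most $a$, and with probability at least $1-\rho$ if the bias is at least $b$.

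**Theorem 2.3** (Inverting a Bias, from [GSLW19]). *For $\zeta\in(0,1/2]$, a coin of bias $p$ can be converted, using $O(\log(1/\zeta))$ tosses, into a coin whose bias is within $\zeta$ of $1/(16p)$ whenever $p\ge1/4$.*

Indeed, Corollary 67 in the full version of [GSLW19] gives an odd real polynomial $P$ of degree $O(\log(1/\zeta))$ that is bounded by $1$ on $[-1,1]$ and is within $\zeta/2$ of $1/(4x)$ on $[1/2,1]$. Singular value transformation (Corollary 18 there) then yields a coin of bias $P(\sqrt p)^2$.

## 3. Approximate Oracles and Their Quantiles

**Definition 3.1** (Approximate Oracle). A unitary $V$ is an $(\varepsilon,\delta)$-approximate oracle for $v\in\mathbb R^n$ if, for all $i\in[n]$, we have $V|i\rangle|0\rangle=|i\rangle|\psi_i\rangle$, and measuring a designated register of $|\psi_i\rangle$ gives a finitely supported real random variable $X_i$ with
$$\Pr[|X_i-v_i|\le\varepsilon]\ge1-\delta.$$

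Every oracle in the sense of [GJW25, Definition 3.1] has this property. Our lower bounds use oracles of their more specific form. Throughout, $\gamma=1/2-\delta>0$.

For $\theta\in(0,1]$, let $q_i(\theta)=\min\{t:\Pr[X_i\le t]\ge\theta\}$. This is nondecreasing in $\theta$, and
$$q_i(\theta)<t\iff\Pr[X_i<t]\ge\theta,\qquad t<q_i(\theta)\iff\Pr[X_i>t]>1-\theta.\tag{1}$$
Taking $t=v_i-\varepsilon$ in the first equivalence and $t=v_i+\varepsilon$ in the second gives
$$|q_i(\theta)-v_i|\le\varepsilon\qquad\text{for }\delta<\theta\le1-\delta.\tag{2}$$
For any known numbers $t_i$, the events $X_i<t_i$ form a family of coins costing one query per toss. So do the events $X_i>t_i$.

**Lemma 3.2** (Quantile Estimation). *For $1/3\le a<b\le2/3$, there is a procedure $\mathsf{Quantile}(i,a,b,\rho)$ that returns a number in $[q_i(a),q_i(b)]$ with probability at least $1-\rho$, using $O(\log(2/\rho)/(b-a))$ queries.*

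*Proof.* See Appendix A. ∎

## 4. Approximate $k$-Minimum Index Sets and Lists

**Definition 4.1** (Weak and Strong Sets [GJW25]). Let $v_{s_1}\le\dots\le v_{s_n}$ be the sorted entries of $v$, and let $S=\{i_1,\dots,i_k\}$ with $v_{i_1}\le\dots\le v_{i_k}$. Then $S$ is a *weak* $(k,\alpha)$-approximate minimum index set if $v_{i_j}\le v_{s_j}+\alpha$ for all $j\in[k]$. It is a *strong* one if $v_i\le v_j+\alpha$ for all $i\in S$ and $j\notin S$.

Our algorithm also returns estimates that witness the strong property.

**Definition 4.2** (Approximate Minimum List). A $(k,\varepsilon)$-approximate minimum list is a set $S$ of size $k$ with numbers $(y_i)_{i\in S}$ such that $|y_i-v_i|\le\varepsilon$ for $i\in S$, and $v_j\ge\max_{i\in S}y_i-\varepsilon$ for $j\notin S$.

**Proposition 4.3.** *The set of such a list is both a strong and a weak $(k,2\varepsilon)$-approximate minimum index set.*

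*Proof.* For $i\in S$ and $j\notin S$ we have $v_i\le y_i+\varepsilon\le v_j+2\varepsilon$. For the weak property, fix $j\le k$. If $s_1,\dots,s_j\in S$, then $v_{i_j}=v_{s_j}$. Otherwise some $s_l$ with $l\le j$ lies outside $S$, and $v_{i_j}\le v_{s_l}+2\varepsilon\le v_{s_j}+2\varepsilon$. ∎

The next observation is [Bae26, Proposition 2.4] when $k=1$, and the same argument works for all $k$.

**Proposition 4.4.** *Let $1\le k<n$ and $0\le\alpha<2\varepsilon$. No algorithm finds a weak $(k,\alpha)$-approximate minimum index set with probability above $1/\binom nk$ on all $(\varepsilon,0)$-approximate oracles.*

*Proof.* Let $v_i=1/2-\varepsilon$ on a hidden set of size $k$, and $v_i=1/2+\varepsilon$ elsewhere. The hidden set is the only valid answer. The oracle that always returns $1/2$ is valid for every choice of it. ∎

## 5. Quantum Algorithms for Collecting Heavy Coins

In this section we are given a family of $n$ coins, thresholds $0\le a<b\le1$, and an integer confidence parameter $L\ge1$. Put
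$$g=b-a,\qquad D=L+\lceil\log n\rceil,\qquad a_r=a+\frac g3\cdot\frac r{r+1},\qquad\theta_s=b-\frac{sg}{3L}.$$
We use two search procedures. The first gives each coin of high bias a fair chance of being returned.

**Lemma 5.1** (Sieve). *Let $1\le s\le n$, and suppose at most $s$ biases exceed $a$. There is a procedure $\mathsf{Sieve}(a,b,s)$, using $O(\sqrt{n/s}/g)$ tosses, that outputs one index or $\bot$. Each $i$ with $p_i\ge b$ is output with probability at least $1/(36s)$.*

The second almost never fails, provided that a narrow window of biases is empty and the number of coins above it is known.

**Lemma 5.2** (Almost Exact Search). *Let $1\le s\le L\le n$. Suppose at most $L$ biases exceed $a+g/3$, exactly $s$ biases are at least $\theta_{s-1}$, and all others are below $\theta_s$. There is a procedure $\mathsf{ExactFind}(a,b,L,s)$ that returns one of those $s$ indices with probability at least $1-2^{-D}$, using $O((\sqrt{n/s}+D^3)/g)$ tosses.*

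In the following algorithm, coins whose indices are already in $C$ are modified to always reject.

> **Algorithm 1.** $\mathsf{Collect}(a,b,m,L)$
>
> 1. If $m\ge n$, return all indices. Otherwise set $C\gets\emptyset$, $s\gets m$, $r\gets0$.
> 2. While $s>L$: run $\mathsf{Sieve}(a_r,a_{r+1},s)$ independently $144s$ times, then add all returned indices to $C$, and set $s\gets\lfloor s/2\rfloor$, $r\gets r+1$.
> 3. For $s=L,\dots,1$: add the index returned by $\mathsf{ExactFind}(a,b,L,s)$, if any, to $C$.
> 4. Return $C$.

**Theorem 5.3** (Collecting Heavy Coins). *Let $m\ge L$ be an integer. Algorithm 1 returns at most $289m$ indices and uses $O((\sqrt{nm}+D^4)/g)$ tosses. If at most $m$ biases exceed $a$, then with probability at least $1-2\cdot2^{-L}$ the output contains every $i$ with $p_i\ge b$.*

*Proof Sketch.* In both loops, $s$ bounds the number of remaining biases above the current threshold. In Step 3, either raising the threshold already reduces this number to $s-1$, or the promise of Lemma 5.2 holds. Full proofs of all three statements are in Appendix B. ∎

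## 6. Quantum Algorithms for Estimating Many Values

We return to the oracle $V$. Let $B\subseteq[n]$ have size $m$, let $1/3\le a<b\le2/3$, and keep $g=b-a$ and $D=L+\lceil\log n\rceil$. Let $R\ge0$ be the least integer with $2^RL\ge m$, and put
$$m_r=2^{R-r}L,\qquad L_r=L+R-r,\qquad l_r=a+\frac g{3(r+1)},\qquad u_r=b-\frac g{3(r+1)}.$$

> **Algorithm 2.** $\mathsf{EstimateAll}(B,a,b,L)$
>
> 1. Set $y_i\gets0$ for all $i\in B$.
> 2. For $r=0,\dots,R$:
>    - Run $\mathsf{Collect}(u_r,u_{r+1},m_r,L_r)$ on the coins "$X_i<y_i$", $i\in B$.
>    - Run $\mathsf{Collect}(1-l_r,1-l_{r+1},m_r,L_r)$ on the coins "$X_i>y_i$", $i\in B$.
>    - For each $i$ returned by either call, set $y_i\gets\mathsf{Quantile}(i,l_0,u_0,\rho)$. Here $\rho=2^{-1158}$ if $r<R$, and $\rho=2^{-L}/(578L)$ if $r=R$.
> 3. Return $(y_i)_{i\in B}$.

**Theorem 6.1** (Simultaneous Estimation). *With probability at least $1-10\cdot2^{-L}$, Algorithm 2 returns $y_i\in[q_i(a),q_i(b)]$ for all $i\in B$. It uses $O((m+D^4\log^3(2n))/g)$ queries.*

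*Proof Sketch.* Before round $r$, at most $m_r$ estimates lie outside $[q_i(l_r),q_i(u_r)]$. The round collects all estimates outside the next, wider interval, and few of their replacements fail. The full proof is in Appendix C. ∎

## 7. Quantum Algorithms for Finding Strong Approximate Minimum Index Sets

Define
$$a=\frac12-\frac\gamma3,\qquad\tau_r=\frac12+\frac\gamma{3(r+1)},\qquad L=\lceil\log(1/\eta)\rceil+5,\qquad M_r=8(k+L+r).$$
In this section, $R\ge0$ is the least integer with $\lceil n/2^R\rceil\le2k$. Minimality gives $\lceil n/2^R\rceil\ge k$.

> **Algorithm 3.** $\mathsf{FindMinList}(V,k,\delta,\eta)$
>
> 1. Order $[n]$ uniformly at random. Let $A_r$ consist of the first $\lceil n/2^r\rceil$ indices.
> 2. Run $\mathsf{EstimateAll}(A_R,a,1/2,L)$. Let $S$ consist of $k$ indices with the smallest estimates $y_i$.
> 3. For $r=R,\dots,1$:
>    - Set $t\gets\max_{i\in S}y_i$.
>    - Let $C$ be the output of $\mathsf{Collect}(\tau_r,\tau_{r-1},M_r,L+r)$ on the coins "$X_i<t$", $i\in A_{r-1}$.
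>    - Obtain $y_i$ for $i\in C\setminus S$ from $\mathsf{EstimateAll}(C\setminus S,a,1/2,L+r)$.
>    - Replace $S$ by $k$ indices of $S\cup C$ with the smallest estimates.
> 4. Return $S$ and $(y_i)_{i\in S}$.

**Theorem 7.1** (Approximate Minimum List Finding). *Let $V$ be an $(\varepsilon,1/2-\gamma)$-approximate oracle for $v$, let $k\in[n]$, and let $0<\eta\le1/3$. With probability at least $1-\eta$, Algorithm 3 returns a $(k,\varepsilon)$-approximate minimum list, and hence a strong $(k,2\varepsilon)$-approximate minimum index set. It uses*
$$O\left(\frac{\sqrt{n(k+L)}+(L+\log n)^4\log^4(2n)}{\gamma}\right)$$
*queries. If $\log(1/\eta)=O(n^{1/8})$, this is $O(\sqrt{n(k+\log(1/\eta))}/\gamma)$.*

*Proof Sketch.* Before iteration $r$, every $j\in A_r\setminus S$ satisfies $q_j(\tau_r)\ge t$. Since $A_r$ is a random half of $A_{r-1}$, at most $M_r$ indices of $A_{r-1}$ violate this inequality. The iteration restores it on $A_{r-1}$ at level $\tau_{r-1}$. The full proof is in Appendix D. ∎

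If $k>n/2$ and only the set is wanted, we can select $n-k$ indices for $-v$ and return the complement. The bound then holds with $\bar k=\min\{k,n-k\}$ in place of $k$.

For the matching lower bound, let $\mathsf X$ be the Pauli bit flip, and for $x\in\{0,1\}^n$ define
$$V_x=\sum_{i}|i\rangle\langle i|\otimes e^{\mathrm i\phi_{x_i}\mathsf X},\qquad\phi_0=\frac\pi4-\frac{\arcsin2\gamma}2,\quad\phi_1=\frac\pi4+\frac{\arcsin2\gamma}2.$$
Since $\sin^2\phi_0=1/2-\gamma$ and $\sin^2\phi_1=1/2+\gamma$, this is an $(\varepsilon,1/2-\gamma)$-approximate oracle for $x$, for every $\varepsilon\ge0$. For $\varepsilon<1/2$, as in [GJW25], a weak $(k,2\varepsilon)$-approximate minimum index set of $x$ is an exact set of $k$ minima. Larger $\varepsilon$ is covered by rescaling the values.

**Theorem 7.2** (Lower Bound). *There is a constant $c>0$ such that the following holds for $1\le k<n$, $0<\gamma\le1/2$, and $2^{-cn}\le\eta\le1/3$. An algorithm that finds a set of $k$ minima of every $x\in\{0,1\}^n$ with probability at least $1-\eta$ makes $\Omega(\sqrt{n(\bar k+\log(1/\eta))}/\gamma)$ queries to $V_x$.*

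*Proof.* See Appendix E. ∎

## 8. Applications

In this section, $n$ is sufficiently large, $k\le n/2$, $0<\varepsilon\le1/2$, and $2^{-n^{1/8}}\le\eta\le1/3$. A unitary is a $\beta$-block-encoding of $A$ if its block with all ancillas in state $|0\rangle$ equals $A/\beta$.

### 8.1. Approximate $k$-Minimum Expectations

We are given a unitary $|i\rangle|0\rangle\mapsto|i\rangle|\rho_i\rangle$, where $|\rho_i\rangle$ purifies $\rho_i$. We are also given $\sum_i|i\rangle\langle i|\otimes W_i$, where $W_i$ is a $1$-block-encoding of an observable $O_i$.

**Theorem 8.1.** *Finding a strong $(k,\varepsilon)$-approximate minimum index set for $v_i=\operatorname{tr}(O_i\rho_i)$ with probability at least $1-\eta$ has query complexity $\Theta(\sqrt{n(k+\log(1/\eta))}/\varepsilon)$.*

*Proof.* See Appendix F. ∎

The case of $k=1$ and constant $\eta$ is [Bae26, Corollary 6.2].

### 8.2. Approximate $k$-Ground Energy Problem

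We are given a $\beta$-block-encoding of $H=\sum_{i=1}^n\lambda_i|\varphi_i\rangle\langle\varphi_i|$, where $\beta\ge1$, and a unitary $|i\rangle|0\rangle\mapsto|i\rangle|\varphi_i\rangle$.

**Theorem 8.2.** *Finding a strong $(k,\varepsilon)$-approximate minimum index set for $v_i=\lambda_i$ with probability at least $1-\eta$ has query complexity $\Theta(\beta\sqrt{n(k+\log(1/\eta))}/\varepsilon)$.*

*Proof.* See Appendix F. ∎

## 9. Discussion

For constant $\delta<1/2$, approximate $k$-minimum finding costs only a constant factor more than the exact problem. Moreover, weak and strong sets have the same optimal tolerance and the same query complexity. Some questions are not addressed here.

- Theorem 7.1 holds for all $\eta$, but we have shown it to be tight only when its first term dominates. What is the complexity for general $k$ at still smaller failure probabilities?
- Can the query bound be attained with small gate and space overhead, and with practical constants?
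- What is the optimal bound when different indices have different estimation costs?

## A. Proof of Quantile Estimation

We narrow an interval using random pivots, as in [NW99], and estimate each pivot's rank only as accurately as the current interval requires.

*Proof of Lemma 3.2.* Put $g=b-a$ and $c=(a+b)/2$. To break ties, let $Z=(X_i,U)$, where $U$ is independent and uniform on $[\lceil48/g\rceil]$, and order pairs lexicographically. Write $\Phi(z)=\Pr[Z\le z]$. Each atom of $Z$ has mass at most $g/48$, so every interval $J\subseteq[0,1]$ satisfies $\Pr[\Phi(Z)\in J]\ge|J|-g/48$.

We maintain a width $w$ and points $z_-,z_+$ with
$$\Phi(z_-)\in[c-2w,c-w],\qquad\Phi(z_+)\in[c+w,c+2w].$$
This holds initially with $w=1/3$ and $z_\pm=\pm\infty$. While $w\ge g/4$, we run a stage that halves $w$.

A stage consists of independent attempts. An attempt draws $\lceil1/w\rceil$ samples of $Z$, takes the first sample $z\in(z_-,z_+]$ if there is one, and estimates $\Phi(z)$ to within $w/12$ by Theorem 2.2. If the estimate is within $w/6$ of $c\pm3w/4$, it records $z$ as the point $z_\pm$ for the next stage. When the estimate is accurate, a recorded point has $|\Phi(z)-(c\pm3w/4)|\le w/4$, which is the invariant for $w/2$.

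The interval $(z_-,z_+]$ has mass between $2w$ and $4w$. For either sign, the points with $|\Phi(z)-(c\pm3w/4)|\le w/12$ lie in this interval and have mass at least $w/6-g/48\ge w/12$. An attempt takes such a point with probability at least $(1-e^{-2})/48$, and records it if the estimate is accurate.

Let $h=\lceil\log(w/g)\rceil+8\ge6$. Then $O(h)$ attempts, each using $O(h/w)$ queries, complete the stage except with probability $2^{-h}$. Different stages have different values of $h$, and $1/w\le2^{9-h}/g$. So the total failure probability is at most $1/32$, and the total cost is $O(\sum_hh^22^{-h}/g)=O(1/g)$.

At the end $w<g/4$, so $a<\Phi(z_+)<b$. The first coordinate $y$ of $z_+$ therefore satisfies $\Pr[X_i\le y]>a$ and $\Pr[X_i<y]<b$. By (1), $q_i(a)\le y\le q_i(b)$. The median of $O(\log(2/\rho))$ independent runs lies in this interval with probability at least $1-\rho$. ∎

## B. Proofs of Quantum Algorithms for Collecting Heavy Coins

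### B.1. The Sieve

*Proof of Lemma 5.1.* We use the recursion of [HMdW03]. Let test $j$ be $\mathsf{Test}(a,b,100^{-j-1})$, and let $f_j(i)$ be its acceptance probability on coin $i$.

The procedure $\mathcal A_0$ picks a uniform index and outputs it if test $0$ accepts. The procedure $\mathcal A_{j+1}$ runs the $3$-fold amplification of $\mathcal A_j$ and keeps the resulting index if test $j+1$ accepts. In all other cases the output is $\bot$. The costs satisfy $T_0=O(1/g)$ and $T_{j+1}=3T_j+O((j+2)/g)$, so $T_j=O(3^j/g)$.

Let $\mu_j(i)$ be the probability that $\mathcal A_j$ outputs $i$, and let $\mu_j=\sum_i\mu_j(i)$. Since $\sin3\phi=(3-4\sin^2\phi)\sin\phi$, we have $\mu_{j+1}(i)=(3-4\mu_j)^2\mu_j(i)f_{j+1}(i)$. Hence
$$\mu_\ell(i)=\frac{9^\ell}n\Lambda w_i,\qquad\text{where }\Lambda=\prod_{j<\ell}\Big(1-\frac43\mu_j\Big)^2,\quad w_i=\prod_{j\le\ell}f_j(i).\tag{3}$$
All factors in these two products lie in $[0,1]$. Thus $\mu_j(i)\le9^jf_j(i)/n$, and the promise gives $\mu_j\le9^j(s/n+100^{-j-1})$.

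For any $\ell$ with $9^\ell\le n/s$, it follows that $\sum_{j<\ell}\mu_j\le1/8+1/91<1/7$. Therefore
$$\Lambda\ge1-\frac83\cdot\frac17>\frac12,\qquad w_i\ge1-\frac1{99}>\frac12\quad\text{whenever }p_i\ge b.\tag{4}$$
Let $\mathsf{Sieve}$ be $\mathcal A_\ell$ for the largest such $\ell$. Then $9^\ell>n/(9s)$, and (3) and (4) give $\mu_\ell(i)\ge1/(36s)$ whenever $p_i\ge b$. ∎

### B.2. Almost Exact Search

*Proof of Lemma 5.2.* Let $G$ be the set of $s$ indices with bias at least $\theta_{s-1}$. Put $\zeta=2^{-c_0D}$ for a sufficiently large absolute constant $c_0$. The constants in the error terms below do not depend on $c_0$.

Build the procedures $\mathcal A_j$ of Appendix B.1 with thresholds $a+g/3$ and $a+2g/3$. Let $\ell$ be the largest integer with
$$3^\ell\le\min\{D^2,\sqrt{n/L}\}.$$
At most $L$ biases exceed the lower threshold, so (3) and (4) apply. In particular, $\Lambda\ge1/2$, and $w_i\ge1/2$ for $i\in G$. We will build a procedure whose success probability is known up to $O(n\zeta)$.

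**Step 1: coins of bias $w_i$ and $\Lambda$.** Running tests $0,\dots,\ell$ on coin $i$, and accepting if all of them accept, gives a coin of bias exactly $w_i$. It costs $O((\ell+1)^2/g)=O(D/g)$.

For $j<\ell$, let $Q_j$ be the Grover iterate of $\mathcal A_j$, and write $\mu_j=\sin^2\phi$. Prepare $\mathcal A_j|0\rangle$ and a uniform superposition over $r\in\{0,1,2\}$. Apply $Q_j^r$ controlled on $r$, and accept if the control register is still found in the uniform superposition. For both eigenvalues $e^{\pm2\mathrm i\phi}$, the acceptance probability is
$$\frac{|1+e^{\pm2\mathrm i\phi}+e^{\pm4\mathrm i\phi}|^2}9=\frac{(1+2\cos2\phi)^2}9=\Big(1-\frac43\mu_j\Big)^2.$$
Requiring acceptance for all $j<\ell$ gives a coin of bias exactly $\Lambda$. It costs $O(3^\ell/g)=O(D^2/g)$.

**Step 2: cancelling $w_i$.** Define a procedure $\mathcal B$ as follows. Run $\mathcal A_\ell$. If it returns $i$, apply $\mathsf{Test}(\theta_s,\theta_{s-1},\zeta)$ to coin $i$, and toss the coin that Theorem 2.3 builds from the $w_i$-coin. Output $i$ if both accept. The test costs $O(LD/g)$, so $\mathcal B$ costs $O(D^2/g)$.

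By (3), an index $i\in G$ is output with probability $9^\ell\Lambda/(16n)+O(\zeta)\mu_\ell(i)$. An index $i\notin G$ is output with probability at most $\zeta\mu_\ell(i)$. So $\mathcal B$ outputs an index with probability
$$\sigma=\xi\Lambda+O(\zeta),\qquad\text{where }\xi=\frac{9^\ell s}{16n}\in\Big[\frac1{16n},\frac1{16}\Big]\text{ is known}.$$
Conditioned on an index being output, it lies outside $G$ with probability $O(n\zeta)$. The remaining steps preserve this conditional distribution.

**Step 3: amplifying.** Let $K$ be the largest odd integer with $K^2\xi\le1/16$. Then $K^2\xi\ge1/144$ and $K\le\sqrt{n/s}/3^\ell$. The $K$-fold amplification of $\mathcal B$ outputs an index with probability
$$F(\sigma)=\sin^2(K\arcsin\sqrt\sigma)=K^2\sigma\prod_{j=1}^{(K-1)/2}\Big(1-\frac\sigma{\sin^2(j\pi/K)}\Big)^2.$$
The product formula holds because $\sin(K\phi)/(K\sin\phi)$ is a polynomial of degree $(K-1)/2$ in $\sin^2\phi$, with the displayed roots and value $1$ at $0$.

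We have $|F'(\sin^2\phi)|=K|\sin(2K\phi)/\sin2\phi|\le K^2\le n$. Hence
$$F(\sigma)=K^2\xi\Lambda\,\Psi(\Lambda)+O(n\zeta),\qquad\text{where }\Psi(z)=\prod_j(1-d_jz)^2,\quad d_j=\frac\xi{\sin^2(j\pi/K)}.$$
The numbers $d_j$ are known. From $\sin(j\pi/K)\ge2j/K$ we get $d_j\le1/(64j^2)$. Thus $\sum_jd_j<1/32$, which gives $\Psi(1)\ge15/16$ and $\Psi(2)\ge7/8$.

**Step 4: cancelling $\Lambda\Psi(\Lambda)$.** We use a simple Bernoulli factory, in the sense of [KO94]. For each $j$, take two geometric variables that equal $r\ge0$ with probability $(1-d_j)d_j^r$, all independent. Let $N$ be the sum of all these variables. Then
$$\mathbb E[z^N]=\Psi(1)/\Psi(z)\qquad\text{for }0\le z\le2.$$
In particular $\mathbb E[2^N]\le2$, so $\Pr[N>\log(1/\zeta)]\le2\zeta$.

Draw $N$, and reject if it exceeds $\log(1/\zeta)$. Otherwise toss the $\Lambda$-coin $N$ times, and accept if every toss accepts. This is a coin of bias $\Psi(1)/\Psi(\Lambda)+O(\zeta)$. Theorem 2.3 gives a second coin, of bias $1/(16\Lambda)+O(\zeta)$. Each of the two uses the $\Lambda$-coin $O(D)$ times.

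Keep the output of Step 3 only if both coins accept. An index is now output with probability $\kappa+O(n\zeta)$, where
$$\kappa=\frac{K^2\xi\,\Psi(1)}{16}>\frac1{2500}>\sin^2\frac\pi{162}$$
is known.

**Step 5: finishing.** Keep the output with a further probability $\sin^2(\pi/162)/\kappa$, and apply $81$-fold amplification to the whole procedure. The result is an element of $G$ with probability $1-O(n\zeta)$. Since $n\le2^D$, this is at least $1-2^{-D}$ when $c_0$ is large enough.

The total cost is $O((KD^2+D^3)/g)$. By the maximality of $\ell$,
$$KD^2\le\frac{3D^2\sqrt{n/s}}{\min\{D^2,\sqrt{n/L}\}}\le3\sqrt{n/s}+3D^2\sqrt L.$$
As $L\le D$, the cost is $O((\sqrt{n/s}+D^3)/g)$. ∎

### B.3. The Collection Algorithm

*Proof of Theorem 5.3.* The case $m\ge n$ is immediate, so let $L\le m<n$. Biases below are those of the modified coins.

**First loop.** We claim that at most $s$ biases exceed $a_r$ at the start of round $r$. For $r=0$ this is the promise.

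Assume it for round $r$, and let $G$ be the set of indices with bias at least $a_{r+1}$, so $|G|\le s$. By Lemma 5.1, one run of the sieve hits a fixed subset of $G$ of size greater than $s/2$ with probability at least $1/72$. The probability that some such subset is missed by all $144s$ runs is at most $2^se^{-2s}\le2^{-s}$. Outside this event, at most $\lfloor s/2\rfloor$ members of $G$ remain, which proves the claim for round $r+1$.

The values of $s$ in different rounds are distinct integers above $L$. So the loop fails with probability at most $2^{-L}$. If it succeeds, at most $L$ biases exceed $a+g/3$ from then on.

**Second loop.** We claim that at most $s$ biases are at least $\theta_s$ before iteration $s$. This holds for $s=L$, because $\theta_L=a+2g/3$.

Assume it for $s$. If fewer than $s$ biases are at least $\theta_{s-1}$, the claim for $s-1$ holds whatever the call returns. Otherwise exactly $s$ biases are at least $\theta_{s-1}$ and all others are below $\theta_s$. By Lemma 5.2, the call then removes one of these $s$ indices except with probability $2^{-D}$.

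So the loop fails with probability at most $L2^{-D}\le2^{-L}$. If it succeeds, no remaining bias is at least $\theta_0=b$.

**Size and cost.** In round $r$ of the first loop we have $s\le m2^{-r}$. Hence $|C|\le288m+L\le289m$. Since $a_{r+1}-a_r=g/(3(r+1)(r+2))$, the number of tosses is
$$O\Big(\frac1g\sum_{r\ge0}(r+2)^2\sqrt{nm2^{-r}}+\frac1g\sum_{s=1}^L\big(\sqrt{n/s}+D^3\big)\Big)=O\Big(\frac{\sqrt{nm}+D^4}g\Big).\qquad∎$$

## C. Proof of Simultaneous Estimation

*Proof of Theorem 6.1.* Let $I_i^r=[q_i(l_r),q_i(u_r)]$. These intervals grow with $r$ and lie inside $[q_i(a),q_i(b)]$. We show that, before round $r$, at most $m_r$ indices have $y_i\notin I_i^r$. This is trivial for $r=0$, since $m_0\ge m$.

Assume it for round $r$. By (1), $\Pr[X_i<y_i]>u_r$ implies $y_i>q_i(u_r)$, and $\Pr[X_i>y_i]>1-l_r$ implies $y_i<q_i(l_r)$. Also $m_r\ge L_r$. So both calls to $\mathsf{Collect}$ satisfy the promise of Theorem 5.3, and both succeed except with probability $4\cdot2^{-L_r}$.

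Again by (1), the first call then returns every $i$ with $y_i>q_i(u_{r+1})$, and the second returns every $i$ with $y_i<q_i(l_{r+1})$. A successful replacement lies in $I_i^0$. So after the round, $y_i\notin I_i^{r+1}$ is possible only if the replacement of $y_i$ failed. There are at most $578m_r$ replacements, and they fail independently.

If $r<R$, the probability that at least $m_{r+1}=m_r/2$ of them fail is at most $2^{578m_r}\rho^{m_r/2}=2^{-m_r}\le2^{-L_r}$. If $r=R$, the probability that any of them fails is at most $2^{-L}$. The total failure probability is therefore at most $\sum_r5\cdot2^{-L_r}\le10\cdot2^{-L}$.

For the cost, note that $m_r\le(2m+L)2^{-r}$, $R\le\lceil\log n\rceil$, and $L_r\le D$. The calls to $\mathsf{Collect}$ cost
$$O\Big(\frac1g\sum_{r=0}^R(r+2)^2\big(\sqrt{m\,m_r}+D^4\big)\Big)=O\Big(\frac{m+D^4\log^3(2n)}g\Big).$$
By Lemma 3.2, the replacements cost $O((m+L^2)/g)$, which is within this bound. ∎

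## D. Proof of Approximate Minimum List Finding

*Proof of Theorem 7.1.* **The random order.** Consider $r\in[R]$ with $M_r<|A_{r-1}|$. Let $P_r$ consist of the $M_r$ indices of $A_{r-1}$ with the smallest $q_i(\tau_r)$, with ties broken by index.

Given $A_{r-1}$, the set $A_r$ is a uniformly random subset of a fixed size, at least $|A_{r-1}|/2$. So $|P_r\cap A_r|$ is hypergeometric with $M_r$ draws and mean at least $M_r/2$. Since $k\le M_r/4$, Hoeffding's inequality gives
$$\Pr[|P_r\cap A_r|<k]\le e^{-M_r/8}\le2^{-L-r}.$$
Except with probability $2^{-L}$, the order satisfies $|P_r\cap A_r|\ge k$ for all such $r$. This event does not depend on any measurement. Fix an order for which it holds.

**The invariant.** Say that the state is *valid at level $r$* if $S\subseteq A_r$ has size $k$ and, with $t=\max_{i\in S}y_i$,
$$q_i(a)\le y_i\le q_i(1/2)\quad\text{for }i\in S,\qquad q_j(\tau_r)\ge t\quad\text{for }j\in A_r\setminus S.\tag{5}$$
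If Step 2 succeeds, the state is valid at level $R$. Indeed, each unselected $j\in A_R$ has $q_j(\tau_R)\ge q_j(1/2)\ge y_j\ge t$.

Suppose the state is valid at level $r\ge1$, and let
$$W=\{i\in A_{r-1}:q_i(\tau_r)<t\}.$$
By (5), $W\cap A_r\subseteq S$. An index $i\in S$ with $y_i=t$ is not in $W$, because $q_i(\tau_r)\ge y_i$. Thus $|W\cap A_r|<k$. If $|W|>M_r$, then $W\supseteq P_r$, which contradicts $|P_r\cap A_r|\ge k$. Hence $|W|\le M_r$.

By (1), every coin with $\Pr[X_i<t]>\tau_r$ has its index in $W$. So the promise of Theorem 5.3 holds. Except with probability $12\cdot2^{-L-r}$, both subroutines of iteration $r$ succeed. In that case, by (1), $C$ contains every $i\in A_{r-1}$ with $q_i(\tau_{r-1})<t$. Moreover, every estimate on $S\cup C$ lies in $[q_i(a),q_i(1/2)]$.

Let $S'$ be the new set and $t'$ its largest estimate. The estimates on $S$ were kept, so $t'\le t$. Consider $j\in A_{r-1}\setminus S'$.

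- If $j\in S\cup C$, then $q_j(\tau_{r-1})\ge q_j(1/2)\ge y_j\ge t'$.
- If $j\notin S\cup C$, then $q_j(\tau_{r-1})\ge t\ge t'$.

So the new state is valid at level $r-1$.

**The output.** We have $A_0=[n]$, and the levels $a$, $1/2$, and $\tau_0$ all lie in $(\delta,1-\delta]$. By (2), validity at level $0$ gives $|y_i-v_i|\le\varepsilon$ for $i\in S$, and $v_j\ge q_j(\tau_0)-\varepsilon\ge t-\varepsilon$ for $j\notin S$. This is Definition 4.2. The failure probability is at most $(1+10+12)2^{-L}\le\eta$.

**The cost.** Put $D=L+\lceil\log n\rceil$, and note that $R\le\lceil\log n\rceil$. Step 2 costs $O((k+D^4\log^3(2n))/\gamma)$.

In iteration $r$, we have $|A_{r-1}|=O(n2^{-r})$ and $\tau_{r-1}-\tau_r=\gamma/(3r(r+1))$. Also
$$|C|\le\min\{|A_{r-1}|,289M_r\}=O\big(\sqrt{n2^{-r}M_r}\big).$$
By Theorems 5.3 and 6.1, the iteration costs
$$O\left(\frac{r^2\sqrt{n2^{-r}(k+L+r)}+D^4\log^3(2n)}\gamma\right).$$
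Summing over $r$ gives the stated bound. Finally, if $L=O(n^{1/8})$, then
$$D^4\log^4(2n)=O\big(L^4\log^8(2n)\big)=O\big(\sqrt L\,n^{7/16}\log^8(2n)\big)=O(\sqrt{nL}).\qquad∎$$

## E. Proof of the Lower Bound

We use the following consequence of [Pat92] and [dW08, Theorem 1]. For $1\le j\le n$ and $2^{-n}\le\rho\le1/3$, the least degree of a real polynomial that approximates "at least $j$ of the $n$ bits are zero" to within $\rho$ on $\{0,1\}^n$ is
$$\Theta\big(\sqrt{j(n-j+1)}+\sqrt{n\log(1/\rho)}\big).\tag{6}$$
The factor $1/\gamma$ will come from truncating an expansion in weak queries, an idea used for simulation in [CGM+09].

*Proof of Theorem 7.2.* First let $k\le n/2$. In this proof, put $L=\lceil\log(1/\eta)\rceil$. Suppose the algorithm makes $T$ queries and ends in the state $|\chi_x\rangle$. Let $\Pi_S$ be the projector onto output $S$, and let $f(x)$ indicate that $x$ has at least $k$ zeros.

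For each $k$-set $S$, choose a polynomial $h_S$ of degree $O(\sqrt{kL})$ that approximates "$x$ vanishes on $S$" to within $\eta/10$. It exists by (6) on $k$ variables if $\eta/10\ge2^{-k}$, and otherwise the exact polynomial will do. Define
$$P(x)=\langle\chi_x|\sum_Sh_S(x)\Pi_S|\chi_x\rangle.$$
If $f(x)=1$, then $x$ vanishes on the output with probability at least $1-\eta$. If $f(x)=0$, it never does. So $|P(x)-f(x)|\le1.1\eta$.

Write $V_x=V_{0^n}+E_x$. The entries of $E_x$ are linear in $x$, and $\|E_x\|\le\phi_1-\phi_0\le\pi\gamma$. Inverse and controlled queries decompose in the same way. Expand all $2T$ oracle factors in $P$. Since $\|\sum_Sh_S(x)\Pi_S\|\le2$, the terms with exactly $j$ perturbation factors contribute at most
$$2\binom{2T}j(\pi\gamma)^j\le2\Big(\frac{2e\pi\gamma T}j\Big)^j$$
in absolute value. Discard all terms with $j>J=\lceil4e\pi\gamma T\rceil+L+5$. This changes $P$ by at most $2\cdot2^{-J}\le\eta/16$.

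The real part of what remains is a polynomial of degree $O(\gamma T+L+\sqrt{kL})$ that approximates $f$ to within $1.2\eta\le0.4$. If this error exceeds $1/3$, composing with a fixed univariate polynomial reduces it to $1/3$. So (6) gives
$$\gamma T+L+\sqrt{kL}=\Omega\big(\sqrt{n(k+L)}\big).$$
We have $L\le2cn$, and therefore $L+\sqrt{kL}\le2\sqrt{L(k+L)}\le2\sqrt{2c}\sqrt{n(k+L)}$. For small enough $c$ these terms are absorbed, and $\gamma T=\Omega(\sqrt{n(k+L)})$.

For $k>n/2$, apply the same argument to the complement of the output, with zeros and ones exchanged. ∎

## F. Proofs for the Applications

*Proof of Theorem 8.1.* The Hadamard test for $W_i$ on $|0\rangle|\rho_i\rangle$ is a family of coins with biases $(1+\operatorname{tr}(O_i\rho_i))/2$. Theorem 2.2 turns it into an $(\varepsilon/2,1/3)$-approximate oracle that costs $O(1/\varepsilon)$ queries. Theorem 7.1 gives the upper bound.

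For the lower bound, take $\gamma=\varepsilon$, use $V_x$ to prepare the states, and let $O_i=|1\rangle\langle1|$. The expectation is $1/2-\varepsilon$ if $x_i=0$, and $1/2+\varepsilon$ if $x_i=1$. A strong $(k,\varepsilon)$-approximate minimum index set is then a set of $k$ minima of $x$, so Theorem 7.2 applies. ∎

*Proof of Theorem 8.2.* For the upper bound, apply Theorem 8.1 with $\rho_i=|\varphi_i\rangle\langle\varphi_i|$, $O_i=H/\beta$, and tolerance $\varepsilon/\beta$.

For the lower bound, take $\gamma=\varepsilon/\beta$. The unitary $(I\otimes(-\mathrm i\mathsf X))V_x$ is a $\beta$-block-encoding of $H=\beta\sum_i\sin(\phi_{x_i})|i\rangle\langle i|$, whose eigenbasis does not depend on $x$. Its two possible eigenvalues differ by
$$\beta\big(\sqrt{1/2+\gamma}-\sqrt{1/2-\gamma}\big)\ge\sqrt2\,\beta\gamma>\varepsilon.$$
So a valid output is again a set of $k$ minima of $x$, and Theorem 7.2 applies. ∎
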